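# Exact Limits of Robustness under Hierarchical Threat Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Images, sequences and graphs consist of many entities, and realistic adversaries are limited both in how many entities they change and in how much they change them. Hierarchical randomized smoothing improves the robustness-accuracy trade-off against such adversaries, but it has not been known how far any method could improve it. We determine this limit exactly as the number $N$ of entities grows. For any finite collection of additive budgets of the critical order $\sqrt N$, one of which counts the changed entities, the robust part of a decision region of probability $a$ has probability at most $\Phi(\Phi^{-1}(a)-\kappa)+o(1)$. We identify the sharp constant $\kappa$ for independent entities with any distribution on a compact space, and for weakly dependent Markov random fields. For independent entities, only additive votes attain the limit. For Gaussian entities and attacks of Euclidean norm $\epsilon$ on $r\gg\sqrt N$ of them, the same law holds with $\kappa=\epsilon\sqrt{r/N}$. As a special case we obtain the asymptotic isoperimetric profile of the powers of every finite metric space at distances of order $\sqrt N$, the scale not covered by the theorem of Alon, Boppana and Spencer.

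## 1 Introduction

A robustness certificate proves that a prediction cannot be changed within a given threat model. Scholten et al. (2023) study threat models for data that decomposes into entities such as pixels or nodes. Their adversary may change at most $r$ entities, and the total change is bounded as well. They introduce hierarchical randomized smoothing and show experimentally that it moves the Pareto-front of clean and certified accuracy outwards.

Experiments cannot show where this progress has to stop. Limits that apply to all classifiers come from isoperimetric inequalities, and the available ones leave two gaps. First, they treat one budget at a time, and a sparse attack and a small attack cannot in general be merged into one that is both sparse and small. Second, they are sharp only for special distributions, such as Gaussians under the Euclidean norm. This leads to the question: *What is the best trade-off any classifier can have when the adversary must respect several budgets at once, and which classifiers attain it?*

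We show that the answer has a universal form. The optimal trade-off is that of a half-space in Gaussian space, even if the data is discrete and the budgets are neither convex nor symmetric. The data and the threat model enter through one number. The proof applies randomized smoothing to the adversary's budgets, which makes several budgets act locally like a single weighted one.

Our contributions are:

- We determine the asymptotically optimal robustness of all classifiers under several simultaneous budgets, for independent entities (Theorem 2) and for Markov random fields (Theorem 4). The main tool is an isoperimetric form of the Efron–Stein inequality (Theorem 1).
- We show that for independent entities every asymptotically optimal decision region is an additive vote (Theorem 3), and we derive the optimal Pareto-front (Corollary 1).
- We obtain closed forms for both threat models of Scholten et al. With independent binary features, the budgets together give exactly the limit of the most restrictive one (Corollary 2). With Gaussian entities and a Euclidean budget, their combination is polynomially more restrictive than either (Theorem 5).

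## 2 Related work

**Certificates for sparse and bounded attacks.** Randomized smoothing certifies Euclidean perturbations (Cohen et al., 2019), arbitrary changes to few entities (Levine and Feizi, 2020) and bit flips (Bojchevski et al., 2020). Scholten et al. (2023) combine these approaches, and Delattre et al. (2026) certify joint discrete and continuous attacks. Votes over disjoint groups of features are another source of certificates (Hammoudeh and Lowd, 2023). These works bound the robustness of particular classifiers from below.

**Limits of adversarial robustness.** Concentration of measure forces adversarial examples for many distributions (Gilmer et al., 2018; Fawzi et al., 2018; Mahloujifar et al., 2019; Shafahi et al., 2019). Ford et al. (2019) use the exact Gaussian profile for Euclidean attacks. Optimal robust classifiers for Gaussian mixtures have been studied for norm balls (Dobriban et al., 2020) and for sparse attacks (Delgosha et al., 2022). Each of these results concerns a single budget.

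**Isoperimetry in product spaces.** Exact solutions are known for special factors such as two-point spaces and paths (Harper, 1966; Bollobás and Leader, 1991). General inequalities (Marton, 1986; Talagrand, 1995) do not give the exact profile. The closest result to ours is due to Alon, Boppana and Spencer (1998), who consider powers of a finite metric space. For $\sqrt N\ll t\ll N$ they show that the largest possible measure at distance $t$ from a set of measure $1/2$ is $\exp(-(1+o(1))t^2/(2cN))$. Here $c$ is the *spread constant*, the largest variance of a 1-Lipschitz function on one factor. Constant accuracies correspond to $t=\Theta(\sqrt N)$. To our knowledge the profile at this scale was not known for general factors, even with one budget.

**Techniques we build on.** Theorem 1 uses the functional inequality and tensorization of Bobkov (1997), which Bobkov and Götze (1999) extended to general product spaces with a larger constant. The passage to distribution functions follows Bakry and Ledoux (1996). Theorem 3 is an analogue of Gaussian stability results (Mossel and Neeman, 2015; Eldan, 2015), and like Eldan we detect half-spaces by their linear part. Theorem 5 uses Marton's coupling method and Maurey's sparsification (Pisier, 1981).

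## 3 Preliminaries and background

An input $X=(x_1,\dots,x_N)\in\Omega^N$ consists of $N$ entities and has distribution $P$. Except in Section 6.2, $\Omega$ is a fixed compact metric space with at least two points, such as $[0,1]^D$ or $\{0,1\}^D$.

### 3.1 Hierarchical threat models

Let $c_0(x,y)=\mathbf 1[x\ne y]$. Let $c_1,\dots,c_k:\Omega^2\to[0,\infty)$ be continuous with $c_j(x,x)=0$. We assume neither symmetry nor the triangle inequality. Given constants $b_0,\dots,b_k>0$, the threat model is

$$\mathcal B(X)=\Big\{\tilde X\in\Omega^N:\ \sum_{i=1}^N c_j(x_i,\tilde x_i)\le b_j\sqrt N\ \text{ for } j=0,\dots,k\Big\}.$$

The model $\mathcal B^r_{p,\epsilon}$ of Scholten et al. with $p<\infty$ is the case $c_1(x,y)=\|x-y\|_p^p$. Their model $\mathcal B^r_{r_a,r_d}$ is the case where $c_1$ counts inserted ones and $c_2$ counts deleted ones.

We normalize the costs as $u_j=c_j/(b_j\sqrt N)$ and write

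$$u=(u_0,\dots,u_k),\qquad U(X,\tilde X)=\sum_i u(x_i,\tilde x_i),\qquad \beta=\max_j\sup u_j=\Theta(N^{-1/2}).$$

The *robust part* of a Borel set $A$ is $A^\circ=\{X:\mathcal B(X)\subseteq A\}$. It is co-analytic and hence $P$-measurable. We study the *robustness profile*

$$\mathcal R_N(a)=\sup\{P(A^\circ):P(A)\le a\}.$$

If $A$ is the region where a classifier predicts some label, a sound certificate for that label can succeed only on $A^\circ$.

### 3.2 Standard inequalities

Let $\Phi$ be the standard normal distribution function and $I=\Phi'\circ\Phi^{-1}$. The function $I$ is concave, $I(0)=I(1)=0$, $II''=-1$ and $(\Phi^{-1})'=1/I$. We write $\operatorname{sd}$ for standard deviation.

Let $F$ be a function of $m$ independent variables. It has *differences at most $\beta$* if changing one variable changes it by at most $\beta$. We write $\operatorname{Var}_lF$ for the variance over the $l$-th variable with the others fixed. We use the following results, where $\gamma$ is a standard Gaussian measure.

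- **Efron and Stein (1981).** $\operatorname{Var}F\le\mathbb E\sum_l\operatorname{Var}_lF$.
- **McDiarmid (1989).** If $F$ has differences at most $\beta$, then $\Pr[F-\mathbb EF\ge s]\le e^{-2s^2/(m\beta^2)}$ for $s>0$.
- **Gaussian isoperimetry (Sudakov and Tsirelson, 1974; Borell, 1975).** The open $t$-neighborhood of a set $S$ has $\gamma$-measure at least $\Phi(\Phi^{-1}(\gamma(S))+t)$.
- **Talagrand (1996).** $W_2^2(\nu,\gamma)\le2\,\mathrm{KL}(\nu\|\gamma)$.

## 4 Stable scores and smoothed attack costs

Let $\Lambda=\{\lambda\in[0,1]^{k+1}:\sum_j\lambda_j\le1\}$. A Borel function $G:\Omega^N\to\mathbb R$ is a **stable score** if there is one $\lambda\in\Lambda$ with

$$G(X)-G(\tilde X)\le\lambda\cdot U(X,\tilde X)\qquad\text{for all }X,\tilde X.$$

It suffices to check this for inputs that differ in one entity. No admissible attack lowers a stable score by more than 1, which gives the certificate

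$$\{G\ge\tau+1\}\subseteq\{G\ge\tau\}^\circ.\tag{1}$$

This certificate covers more inputs when $G$ is more spread out. We therefore define

$$\sigma_N=\sup_{G\text{ stable}}\operatorname{sd}_P(G),\qquad\kappa_N=1/\sigma_N.$$

**Absorbing errors.** Suppose $G$ satisfies the one-entity inequality up to an additive error $\zeta\beta$. Whenever an entity changes we have $u_0=\Theta(\beta)$, so raising $\lambda_0$ by $O(\zeta)$ removes the error. Hence $G/(1+O(\zeta))$ is stable.

To bound the robustness of an arbitrary set $A$, we would like to extract a stable score from it. The natural candidate is the cost $\min_{Z\notin A}\max_jU_j(X,Z)$ of the cheapest attack. It is not stable in general, because the binding budget can switch when one entity changes. We repair this by adding random noise to the budgets.

**Proposition 1 (Smoothed attack cost).** *Let $A$ be Borel and let $W\subseteq\Omega^N\setminus A$ be nonempty and compact. For large $N$ there are Borel functions $F:\Omega^N\to[0,2]$, $\lambda:\Omega^N\to\Lambda$ and $e_1,\dots,e_N\ge0$ with the following properties, uniformly in $A$ and $W$.*

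1. *$F\le N^{-1/4}$ on $W$, $F\ge1$ on $A^\circ$, and $F$ has differences at most $\beta$.*
2. *$\sum_ie_i(X)=O(\sqrt N)$ for every $X$.*
3. *Let $m\ge1$. If $Y$ differs from $X$ in at most $m$ entities and $Y'$ differs from $Y$ only in entity $i$, then*
$$F(Y')-F(Y)\le\lambda(X)\cdot u(y_i',y_i)+\beta\big(e_i(Y)+O(mN^{-1/4})\big).$$

The proof is in Appendix A. Near each input, $F$ thus behaves like a stable score in almost all entities. The weights $\lambda(X)$ may differ between distant inputs.

## 5 Provable limits of robustness

### 5.1 An isoperimetric Efron–Stein inequality

The Efron–Stein inequality turns a local bound into a bound on the variance. We show that the same local bound controls the distance between any two quantiles, with the Gaussian constant.

**Theorem 1.** *Let $F$ be a function of finitely many independent variables with differences at most $\beta>0$. Let $V=\sum_l\operatorname{Var}_lF$, let $\sigma\ge\beta$, and set $\rho=\mathbb E(\sqrt V-\sigma)_+$. If $s<t$ and both $\Pr[F\le s]$ and $\Pr[F\ge t]$ are at least $\delta>0$, then*

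$$\Phi^{-1}(\Pr[F<t])-\Phi^{-1}(\Pr[F\le s])\ \ge\ \frac{t-s}{\sigma}-C_\delta\Big(\sqrt{\frac\beta\sigma}\,\ln\frac{e\sigma}\beta+\frac\rho\sigma\Big),$$

*where $C_\delta$ depends only on $\delta$.*

The proof is in Appendix B. We use the theorem in the following form. If $\sigma$ stays in a compact subset of $(0,\infty)$ and $\beta,\rho\to0$, then uniformly over $0<t-s\le1$,

$$\Pr[F<t]\ge\Phi\Big(\Phi^{-1}(\Pr[F\le s])+\frac{t-s}\sigma\Big)-o(1).\tag{2}$$

Indeed, if one of the two probabilities in Theorem 1 is below $\delta$, then (2) holds trivially up to an error that vanishes with $\delta$.

### 5.2 Independent entities

Let $P=\mu^N$, where $\mu$ has full support on $\Omega$. Define the single-entity quantity

$$\sigma=\sup\Big\{\operatorname{sd}_\mu(g):\ \exists\lambda\in\Lambda\ \ \forall x,y:\ g(x)-g(y)\le\sum_j\frac{\lambda_jc_j(x,y)}{b_j}\Big\}\in(0,\infty).\tag{3}$$

For every feasible $g$ the score $N^{-1/2}\sum_ig(x_i)$ is stable. Conversely, every stable $G$ has $\operatorname{Var}_iG\le\sigma^2/N$. By Efron–Stein, $\sigma_N=\sigma$ for all $N$. We set $\kappa=1/\sigma$.

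**Theorem 2 (Exact limit).** *For every $a\in(0,1)$,*

$$\lim_{N\to\infty}\mathcal R_N(a)=\Phi\big(\Phi^{-1}(a)-\kappa\big).$$

*Proof sketch* (full proof in Appendix C). The lower bound follows from (1) and the central limit theorem. For the upper bound we take $F$ from Proposition 1. As a function of a typical entity, $\sqrt NF$ is almost feasible in (3). Hence $\sqrt V$ exceeds $\sigma$ only by $o(1)$ on average, and (2) applies between the levels $N^{-1/4}$ and $1$. ∎

We call a set of the form $\{\sum_ig_i(x_i)\ge\tau\}$ an *additive vote*.

**Theorem 3 (Optimal regions are votes).** *If $P(A_N)\to a\in(0,1)$ and $P(A_N^\circ)\to\Phi(\Phi^{-1}(a)-\kappa)$, then there are additive votes $A_N'$ with $P(A_N\triangle A_N')\to0$.*

The proof is in Appendix C.

**Implications.** Let $P$ be the distribution of one class. Any classifier with accuracy $a$ on this class has certified accuracy at most $\Phi(\Phi^{-1}(a)-\kappa)+o(1)$ on it, whatever its architecture and certificate. A decision region that stays a constant distance from all additive votes loses a constant amount relative to this bound.

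**Special cases.** Scaling all $b_j$ by a common factor scales $\kappa$ by that factor. Budgets of smaller order than $\sqrt N$ therefore give the profile $a$, and budgets of larger order give $0$.

If $\Omega$ is finite, $c_1$ is a metric and $b_0$ is large, the budget $c_0$ is inactive and $\kappa=b_1/\sqrt c$, where $c$ is the spread constant. The largest measure at distance more than $b_1\sqrt N$ from a set of measure at least $1/2$ thus tends to $\Phi(-b_1/\sqrt c)$.

### 5.3 Dependent entities

Neighboring pixels and tokens are not independent. Let $\Omega$ be finite, and index the entities by a grid $\{1,\dots,n\}^d$ with $d$ fixed and $N=n^d$. Let $P$ be a strictly positive nearest-neighbor Markov random field, not necessarily stationary. We call it *weakly dependent* if there are constants $p_0>0$ and $\alpha<1$, independent of $N$, such that:

- given all other entities, each value of an entity has probability at least $p_0$;
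- changing one neighbor changes this conditional distribution by at most $\alpha/(2d)$ in total variation (Dobrushin's condition).

This includes independent entities with different distributions.

**Theorem 4.** *For weakly dependent fields, $\kappa_N$ is bounded away from $0$ and $\infty$, and for every $a\in(0,1)$,*

$$\mathcal R_N(a)=\Phi\big(\Phi^{-1}(a)-\kappa_N\big)+o(1).$$

*The bound is attained by thresholding an asymptotically normal stable score that is a sum over disjoint patches.*

*Proof sketch* (full proof in Appendix D). Conditioning on a sparse set of separating sites makes the patches independent, so Theorem 1 applies. The difficulty is that a stable score might have larger variance under this conditioning than any stable score has under $P$. We rule this out by averaging the score over many nested boundary layers. ∎

### 5.4 The optimal Pareto-front

We define the certified accuracy of a classifier as the probability that its prediction is correct and constant on $\mathcal B(X)$. This is an upper bound on what any sound certificate can report.

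**Corollary 1.** *In the setting of Theorem 2 or 4, let the costs be symmetric. Let $X\sim P$ carry any binary label whose two values are equally likely. Up to $o(1)$, the pair (clean accuracy, certified accuracy) of every classifier is dominated by a point of the curve*

$$\Big(\tfrac32-\Phi(z),\ \ \Phi(z-\kappa_N)+\Phi(-z-\kappa_N)\Big),\qquad0\le z\le\kappa_N.$$

*There is a label for which the whole curve is attained up to $o(1)$.*

*Proof.* By monotonicity, the convergence in Theorems 2 and 4 is uniform in $a$. Let the more frequent prediction have probability $\Phi(z)$ with $z\ge0$. The clean accuracy is at most $\frac32-\Phi(z)$. The certified accuracy is at most $\min\{\frac12,\Phi(z-\kappa_N)\}+\Phi(-z-\kappa_N)+o(1)$. Both bounds decrease in $z$ for $z>\kappa_N$.

For attainment, take the centered stable score $G$ from the proof of the theorem, for which $G/\sigma_N$ is asymptotically standard normal. By symmetry $-G$ is stable too. Label inputs by comparing $G$ with its median, breaking ties at random. Predict by comparing $G$ with $-z\sigma_N$, and apply (1) to $G$ and $-G$. ∎

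**Attainment by smoothing.** For independent entities, a two-level smoothing distribution with a black-box certificate reaches this front. Write $G=N^{-1/2}\sum_ig(x_i)$, with the threshold absorbed into $g$, and let $M\ge2\sup|g|$. Select one entity $i$ uniformly, replace it by a bit with mean $\frac12+g(x_i)/M$, and ablate all others.

An admissible attack changes this distribution by at most $\Delta=1/(M\sqrt N)$ in total variation. The base classifier that returns the bit has class probabilities $p_{X,y}=\frac12\pm\Delta G(X)$. The usual condition $p_{X,y}-\Delta>\frac12$ therefore certifies every input with $|G(X)|>1$.

## 6 Instantiating the limits

### 6.1 Sparse binary features

Let $\Omega=\{0,1\}^D$, and let $\mu$ have independent features with means $q_1,\dots,q_D\in(0,1)$. The adversary changes at most $r=b_0\sqrt N$ entities, inserts at most $r_a=b_1\sqrt N$ ones and deletes at most $r_d=b_2\sqrt N$ ones.

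**Corollary 2.** *Let $s_0^2=\max_{S\subseteq\Omega}\mu(S)(1-\mu(S))$ and $s_1^2=\sum_jq_j(1-q_j)$. Then Theorem 2 holds with*

$$\kappa=\frac1{\sqrt N}\min\Big\{\frac r{s_0},\frac{r_a}{s_1},\frac{r_d}{s_1}\Big\}.$$

*Proof.* The functions $\mathbf 1_S/b_0$, $-\|x\|_1/b_1$ and $\|x\|_1/b_2$ are feasible in (3), which gives the upper bound on $\kappa$.

Conversely, let $g$ be feasible with weights $\lambda$. The cost $c=\lambda_1c_1/b_1+\lambda_2c_2/b_2$ satisfies the triangle inequality. So $g'(x)=\min_y[g(y)+c(x,y)]$ satisfies $g'(x)-g'(y)\le c(x,y)$ and $0\le g-g'\le\lambda_0/b_0$. Efron–Stein gives $\operatorname{sd}(g')\le s_1(\lambda_1/b_1+\lambda_2/b_2)$. Convexity of the variance gives $\operatorname{sd}(g-g')\le s_0\lambda_0/b_0$. Adding the two bounds proves the claim. ∎

### 6.2 Gaussian entities

With a Euclidean budget the two constraints interact, and the limit remains nontrivial far above $r=\sqrt N$. Let $P$ be the standard Gaussian measure on $\mathbb R^{N\times D}$, where $D$ may depend on $N$. The threat model $\mathcal B^r_{2,\epsilon}$ allows perturbations with at most $r$ nonzero rows and Frobenius norm at most $\epsilon$.

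**Theorem 5.** *Suppose $r\le N$, $r/\sqrt N\to\infty$ and $\epsilon\sqrt{r/N}\to\kappa\in(0,\infty)$. Then $\mathcal R_N(a)\to\Phi(\Phi^{-1}(a)-\kappa)$ for every $a\in(0,1)$.*

The proof is in Appendix E. For example, let $r=N^{3/4}$ and $\epsilon=N^{1/8}$. Under either budget alone, concentration of measure forces the profile to $0$. Under both together it tends to $\Phi(\Phi^{-1}(a)-1)$.

## 7 Discussion

Theorems 2 to 5 are asymptotic, and only Theorem 1 comes with a rate. They describe the best decision region of a given probability, so a particular labeling may allow less. Theorem 3 covers only independent, identically distributed entities. Gaussian entities at exactly $r=\Theta(\sqrt N)$ fall outside both Theorem 2, which needs compactness, and Theorem 5. We also do not settle the separate question of Scholten et al. about tight and efficient certificates for a given base classifier under their distribution.

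**Future work.** Theorem 4 uses that a grid falls into small pieces when few sites are removed. We do not know whether the same law holds for weakly dependent fields on expanders. For more than two classes, our results bound each decision region separately, and the joint optimum remains open.

## 8 Conclusion

Against adversaries limited in both the number and the size of their changes, the best possible robustness of weakly dependent data follows the Gaussian isoperimetric profile. Its only parameter is the largest standard deviation of a stable score. For independent entities this parameter is determined by a single entity, and the optimal classifiers are additive votes.

## A Smoothed attack costs (Proof of Proposition 1)

Let $\eta=N^{-1/4}$, and take $N$ so large that $\beta\le\eta$. For $\xi\in\mathbb R^{k+1}$ define

$$R(X,\xi)=\min\Big\{2,\ \min_{Z\in W}\max_j\big(U_j(X,Z)+\xi_j\big)\Big\}.$$

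The costs are lower semicontinuous and $W$ is compact, so the inner minimum is attained and $R$ is Borel. The function $R$ is nondecreasing in $\xi$ and 1-Lipschitz in $\xi$ for the maximum norm. In $X$ it has differences at most $\beta$.

Call entity $i$ *essential* for $(X,\xi)$ if $R(X,\xi)<2$ and every minimizer has $z_i\ne x_i$. This condition is Borel, since the minimum restricted to $z_i=x_i$ is also lower semicontinuous. If $\xi\ge0$ and $R(X,\xi)<2$, a minimizer has $U_0\le2$. So for $\xi\ge0$ at most $2b_0\sqrt N$ entities are essential.

Let $Y'$ differ from $Y$ only in entity $i$, and put $v=u(y_i',y_i)\in[0,\beta]^{k+1}$. Then

$$R(Y',\xi)\le R(Y,\xi+v)+\beta\,\mathbf 1[i\text{ is essential for }(Y,\xi+v)].\tag{4}$$

To see this, suppose first that $i$ is not essential. Either $R(Y,\xi+v)=2$, or some minimizer has $z_i=y_i$ and hence $U(Y',Z)=U(Y,Z)+v$. Both cases give (4). If $i$ is essential, (4) follows from bounded differences and monotonicity.

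Let $\xi$ be uniform on $[0,\eta]^{k+1}$ and define

$$F(X,v)=\mathbb E_\xi R(X,\xi+v),\qquad F(X)=F(X,0),\qquad\lambda(X)=\nabla_vF(X,0),$$

$$e_i(X)=\eta^{-(k+1)}\operatorname{vol}\{\xi\in[0,2\eta]^{k+1}:i\text{ is essential for }(X,\xi)\}.$$

For $X\in W$ the choice $Z=X$ gives $F(X)\le\eta$. For $X\in A^\circ$ every $Z\in W$ violates a budget, so $F(X)\ge1$. This proves item 1. Item 2 holds because $\sum_ie_i\le2^{k+2}b_0\sqrt N$.

The derivative $\partial_jF(X,v)$ equals $\eta^{-1}$ times the difference between the averages of $R(X,\cdot)$ over two opposite faces of the cube $v+[0,\eta]^{k+1}$. It is therefore continuous in $v$ and nonnegative. The Lipschitz property in direction $(1,\dots,1)$ gives $\lambda(X)\in\Lambda$. If $Y$ differs from $X$ in at most $m$ entities and $\|w\|_\infty\le\beta$, the same formula gives

$$|\partial_jF(Y,w)-\lambda_j(X)|\le2(m+1)\beta/\eta.$$

Averaging (4) over $\xi$ and integrating the gradient from $0$ to $v$, we obtain

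$$F(Y')\le F(Y,v)+\beta e_i(Y)\le F(Y)+\lambda(X)\cdot v+O(m\beta^2/\eta)+\beta e_i(Y).$$

Since $\beta/\eta=O(N^{-1/4})$, this is item 3. ∎

## B The isoperimetric Efron–Stein inequality (Proof of Theorem 1)

We first show that Bobkov's inequality holds on every product space with a constant close to 1, provided the function varies slowly in a multiplicative sense.

**Lemma 1.** *Let $f$ be a function of $m$ independent variables with values in $(0,1)$. If $\ln f$ and $\ln(1-f)$ have differences at most $h$, then*

$$I(\mathbb Ef)\le\mathbb E\sqrt{I(f)^2+e^h\textstyle\sum_l\operatorname{Var}_lf}.$$

*Proof.* Let $m=1$ and $J=[\inf f,\sup f]\subset(0,1)$. Since $I$ is concave and vanishes at $0$ and $1$, all $x,x'\in J$ satisfy

$$\frac{I(x)}{I(x')}\le\max\Big\{\frac x{x'},\frac{1-x}{1-x'}\Big\}\le e^h.$$

Put $\bar f=\mathbb Ef$, $v=\operatorname{Var}f$ and $w=\sqrt{I^2+e^hv}$. Then also $w(x)\le e^hw(x')$ on $J$. Differentiating $w^2$ twice gives $ww''=I'^2-w'^2-1\ge-1$, because $|w'|\le|I'|$. So $w''\ge-e^h/w(\bar f)$ on $J$, and Taylor's formula yields

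$$\mathbb Ew(f)\ge w(\bar f)-\frac{e^hv}{2w(\bar f)}\ge w(\bar f)-\frac{e^hv}{w(\bar f)+I(\bar f)}=I(\bar f).$$

For $m>1$, let $\mathbb E'$ average over the first $m-1$ variables. The function $\mathbb E'f$ of the last variable satisfies the hypothesis, so

$$I(\mathbb Ef)\le\mathbb E\sqrt{I(\mathbb E'f)^2+e^h\operatorname{Var}_m\mathbb E'f}.$$

By induction, $I(\mathbb E'f)\le\mathbb E'\big(I(f)^2+e^h\sum_{l<m}\operatorname{Var}_lf\big)^{1/2}$. By convexity, $(\operatorname{Var}_m\mathbb E'f)^{1/2}\le\mathbb E'(\operatorname{Var}_mf)^{1/2}$. Jensen's inequality for the Euclidean norm on $\mathbb R^2$ completes the induction. ∎

*Proof of Theorem 1.* Rescale so that $\sigma=1$, and let $h=\sqrt\beta\le1$. Let $\psi$ be the distribution function with density $e^{-|x|}/2$. The logarithms of $\psi$, $1-\psi$ and $\psi'$ are 1-Lipschitz. Define

$$f_v=\psi\big((v-F)/h\big),\qquad H(v)=\mathbb Ef_v.$$

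Since $\beta/h=h$, the function $f_v$ satisfies the hypothesis of Lemma 1, and $\operatorname{Var}_lf_v\le(e^h\partial_vf_v)^2\operatorname{Var}_lF$. Therefore

$$I(H(v))\le\mathbb EI(f_v)+e^{3h/2}\,\mathbb E\big[\partial_vf_v\sqrt V\big]\le e^{3h/2}H'(v)+Q(v),\tag{5}$$

where $Q(v)=\mathbb EI(f_v)+e^{3h/2}\,\mathbb E[\partial_vf_v\,(\sqrt V-1)_+]$. The function $I\circ\psi$ is integrable and $\int\partial_vf_v\,dv=1$. Hence $\int_{\mathbb R}Q\le C(h+\rho)$ for an absolute constant $C$.

Let $w=h\ln(e/\beta)$. If $t-s\le2w$, the claim holds because its left side is nonnegative. Otherwise, $\psi(w/h)\ge1-\beta/2$ gives

$$H(s+w)\ge(1-\beta/2)\Pr[F\le s],\qquad1-H(t-w)\ge(1-\beta/2)\Pr[F\ge t].$$

In particular $H\in[\delta/2,1-\delta/2]$ on $[s+w,t-w]$. Dividing (5) by $I(H)$ and integrating over this interval gives

$$t-s-2w\le e^{3h/2}\big[\Phi^{-1}(H(t-w))-\Phi^{-1}(H(s+w))\big]+O_\delta(h+\rho).$$

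The bracket is $O_\delta(1)$, and it is at most $\Phi^{-1}(\Pr[F<t])-\Phi^{-1}(\Pr[F\le s])+O_\delta(\beta)$. Since $e^{3h/2}=1+O(h)$, the theorem follows. ∎

## C Independent entities (Proofs of Section 5.2)

Given $A$, choose a compact set $W$ in its complement with $P(W)\ge1-P(A)-1/N$. Let $F$ be the function from Proposition 1.

**Lemma 2.** *Uniformly in $A$, $\ \sum_i\mathbb E(\operatorname{Var}_iF-\sigma^2/N)_+\to0$.*

*Proof.* Fix $\zeta\in(0,1)$. Cover $\Omega$ by finitely many open balls so small that moving each argument within a ball changes $c_1,\dots,c_k$ by at most $\zeta$. By full support there is $m_0\in(0,\zeta]$ such that every ball has measure at least $m_0$.

Write $X^{i\to y}$ for $X$ with entity $i$ replaced by $y$, and let $\Omega'=\{y:e_i(X^{i\to y})>\zeta\}$. Call $i$ *bad* for $X$ if $\mu(\Omega')\ge m_0$. By Markov's inequality this has probability at most $\mathbb Ee_i/(\zeta m_0)$. The expected number of bad entities is thus $O_\zeta(\sqrt N)$. Each contributes at most $\beta^2$ to the sum, for a total of $o(1)$.

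Suppose $i$ is not bad. Then every ball contains a point outside $\Omega'$, and we choose one for each ball. Let $\pi$ fix the points outside $\Omega'$ and map each $y\in\Omega'$ to the chosen point of the first ball containing $y$. Put $g(y)=\sqrt NF(X^{i\to y})$. For large $N$ and $y\ne y'$, item 3 of Proposition 1 gives

$$g(\pi y')-g(\pi y)\le\sum_j\lambda_j(X)\,c_j(y',y)/b_j+O(\zeta).$$

Absorbing the error into $\lambda_0$ shows that $\operatorname{sd}(g\circ\pi)\le(1+O(\zeta))\sigma$. The function $g$ has oscillation $O(1)$ and differs from $g\circ\pi$ on a set of measure at most $\zeta$. Hence $N\operatorname{Var}_iF\le\sigma^2+O(\sqrt\zeta)$. Letting $N\to\infty$ and then $\zeta\to0$ proves the lemma. ∎

By $\sqrt{x+y}\le\sqrt x+\sqrt y$ and Jensen's inequality, it follows that uniformly over sets $J$ of entities,

$$\mathbb E\Big(\sqrt{\textstyle\sum_{i\in J}\operatorname{Var}_iF}-\sigma\sqrt{|J|/N}\Big)_+\to0.\tag{6}$$

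*Proof of Theorem 2.* Let $P(A)\le a$. Then $\Pr[F\le N^{-1/4}]\ge1-a-1/N$. By (6) and (2),

$$P(A^\circ)\le\Pr[F\ge1]\le\Phi(\Phi^{-1}(a)-\kappa)+o(1).$$

For the converse, choose centered feasible functions $g_N$ in (3) with $\operatorname{sd}(g_N)\to\sigma$. They are uniformly bounded, so $G=N^{-1/2}\sum_ig_N(x_i)$ converges in law to $\mathcal N(0,\sigma^2)$. Choose $\tau\to-\sigma\Phi^{-1}(a)$ with $\Pr[G\ge\tau]\le a$, and apply (1). ∎

*Proof of Theorem 3.* We show that the sublevel sets of $F$ have a linear part as large as that of a half-space.

**Step 1: The distribution of $F$.** Let $H(s)=\Phi(\Phi^{-1}(1-a)+\kappa s)$. The assumptions give $\Pr[F\le N^{-1/4}]\ge H(0)-o(1)$ and $\Pr[F<1]\le H(1)+o(1)$. Applying (2) on $[N^{-1/4},s]$ and on $[s,1]$ shows that $\Pr[F\le s]\to H(s)$ for every $s\in(0,1)$.

Fix such an $s$, and write $\chi=\mathbf 1[F\le s]$ and $I_s=I(H(s))$. For small $w>0$ let $\phi_-\le\mathbf 1_{(-\infty,s]}\le\phi_+$ be the ramps that fall linearly from 1 to 0 on $[s-w,s]$ and $[s,s+w]$, respectively. Then $\mathbb E|\phi_\pm(F)-\chi|=O(w)+o(1)$, and $\phi_\pm(F)$ has differences at most $\beta/w$.

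**Step 2: Conditioning on a fraction of the entities.** Fix $\theta\in(0,1/2)$. Let $S=S_N$ be any sets of $\lfloor\theta N\rfloor$ entities, and put $M=\mathbb E[\chi\mid X_S]$. By (6), inequality (2) applies conditionally on $X_S$ with parameter $\sigma\sqrt{1-\theta}$, outside an event of probability $o(1)$. Using $\Phi(\Phi^{-1}(M)+x)\ge M+xI(M)-x^2$ and taking expectations, we get for small $v>0$

$$H(s+v)\ge H(s)+\frac{\kappa v}{\sqrt{1-\theta}}\,\mathbb EI(M)-O(v^2)-o(1).$$

Let $N\to\infty$ and then $v\to0$. Since $H'(s)=\kappa I_s$,

$$\limsup_N\mathbb EI(M)\le\sqrt{1-\theta}\,I_s\le(1-\theta/2)I_s.$$

**Step 3: The variance of $M$.** Fix a small $\zeta>0$. Apply McDiarmid's inequality to $\mathbb E[\phi_\pm(F)\mid X_S]$, with $w$ a small multiple of $\zeta$. For large $N$ this gives $\Pr[|M-H(s)|>\zeta]\le2e^{-c_\zeta/\theta}$, where $c_\zeta>0$ does not depend on $\theta$. Expanding $I$ around $\mathbb EM$ with $I''=-1/I$ yields

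$$\mathbb EI(M)\ge I_s-\frac{1+O(\zeta)}{2I_s}\operatorname{Var}M-O(e^{-c_\zeta/\theta})-o(1).$$

Together with Step 2,

$$\liminf_N\operatorname{Var}M\ge(1-O(\zeta))\,\theta I_s^2-O(e^{-c_\zeta/\theta}).$$

**Step 4: The linear part.** Let $\chi=\sum_J\chi_J$ be the orthogonal (Hoeffding) decomposition, and let $\ell=\sum_i\chi_{\{i\}}$. Then $\operatorname{Var}M=\sum_{\emptyset\ne J\subseteq S}\|\chi_J\|_2^2$. A uniformly random $S$ contains $J$ with probability at most $\theta^{|J|}$. So some $S$ has $\operatorname{Var}M\le\theta\|\ell\|_2^2+\theta^2$. Letting $\theta\to0$ and then $\zeta\to0$ in Step 3 gives $\liminf_N\|\ell\|_2\ge I_s$.

**Step 5: Conclusion.** The linear part of $\phi_+(F)$ is a sum of independent centered terms bounded by $\beta/w$. It lies within $O(\sqrt w)+o(1)$ of $\ell$ in $L^2$. Since $w$ is arbitrary, $Z=\ell/\|\ell\|_2$ converges in law to $\mathcal N(0,1)$.

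Put $\tau=-\Phi^{-1}(H(s))$ and $\chi'=\mathbf 1[Z>\tau]$. Then $\mathbb E\chi'\to H(s)$, $\mathbb E[\chi'Z]\to I_s$ and $\mathbb E[\chi Z]=\|\ell\|_2$. Hence

$$\mathbb E\big[|\chi'-\chi|\,|Z-\tau|\big]=\mathbb E[(\chi'-\chi)(Z-\tau)]=I_s-\|\ell\|_2+o(1)\le o(1).$$

The limit law of $Z$ has no atoms, so $\Pr[\chi\ne\chi']\to0$. For large $N$ we have $W\subseteq\{F\le s\}$. Thus $A_N$ differs from the additive vote $\{Z\le\tau\}$ on a set of probability at most $H(s)-H(0)+o(1)$. Letting $s\to0$ slowly completes the proof. ∎

## D Dependent entities (Proof of Theorem 4)

We use the comparison theorem of Dobrushin (1970). Consider the conditional laws of the field given two configurations on the same set of sites. They have a coupling in which the disagreement probabilities satisfy $p_i\le\frac\alpha{2d}\sum_{j\sim i}p_j$ at every unconditioned site $i$. Iterating and summing this inequality gives two facts.

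- **(D1)** A site at distance $m$ from the conditioned set disagrees with probability at most $\alpha^m$.
- **(D2)** If $G$ has differences at most $\beta'$, changing the value of one conditioned site changes the conditional mean of $G$ by at most $\beta'/(1-\alpha)$.

Revealing sites one at a time and applying (D2) to the martingale increments gives a third.

- **(D3)** Under any conditioning, the conditional mean of such a $G$ given $m$ further sites has variance $O(m\beta'^2)$.

By (D3), $\sigma_N=O(1)$. For a lower bound, count the occurrences of a fixed value on the even sublattice and divide by $b_0\sqrt N$. This score is stable. Given the odd sites, its terms are independent and its variance is bounded below by a positive constant. So $\sigma_N=\Theta(1)$.

For an integer $2\le L\le n$, let $T$ be the set of sites with some coordinate divisible by $L$. Then $|T|\le dN/L$. The remaining sites form patches $B_l$ of size at most $L^d$, which are independent given $X_T$. A *patch score* is a function $\sum_lg_l(X_{B_l})$.

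**Lemma 3.** *For every stable patch score $G$ and every configuration $\omega$ on $T$, there is a stable patch score $G'$ with*

$$\operatorname{sd}(G'\mid X_T=\omega')\ge\operatorname{sd}(G\mid X_T=\omega)-O(L^{-1/4})\qquad\text{for all }\omega'.$$

*In particular, $\operatorname{sd}(G\mid X_T=\omega)\le\sigma_N+O(L^{-1/4})$.*

*Proof.* Let $K=\lfloor\sqrt L\rfloor$, and call the distance from a site to $T$ its *depth*. Let $G^m$ be the conditional mean of $G$ given $X_T=\omega$ and the values at all sites of depth greater than $m$. It is a patch score. Define

$$\tilde G=\frac1K\sum_{m=K}^{2K-1}G^m.$$

*Stability.* Consider a site of depth $j$. If $j\le m$, then $G^m$ does not depend on it. If $j\ge m+2$, all its neighbors are conditioned on. By the Markov property its value does not affect the law of the unconditioned sites, so $G^m$ inherits the one-entity inequality from $G$. The case $j=m+1$ occurs for at most one $m$, and there (D2) bounds the change by $\beta/(1-\alpha)$. Hence $\tilde G$ satisfies the one-entity inequality up to an error $O(\beta/K)$, and $G'=\tilde G/(1+O(1/K))$ is stable.

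*Variance given $\omega$.* There are $O(KN/L)$ sites of depth less than $2K$. By (D3), $\mathbb E[(G-G^m)^2\mid X_T=\omega]=O(K/L)$. So the conditional standard deviations of $\tilde G$ and $G$ differ by $O(L^{-1/4})$, and both are $O(1)$.

*Variance given $\omega'$.* Each term of $\tilde G$ has oscillation at most $\beta L^d$ and depends only on sites of depth greater than $K$ in one patch. By (D1), the laws of these sites under $\omega$ and $\omega'$ differ by at most $L^d\alpha^K$ in total variation. Summing over the patches, the two conditional variances of $\tilde G$ differ by $O(L^{3d}\alpha^K)=O(L^{-1/2})$.

This proves the first claim. The second follows from $\sigma_N^2\ge\operatorname{Var}G'\ge\mathbb E\operatorname{Var}(G'\mid X_T)$. ∎

**Upper bound.** Let $P(A)\le a$, and take $W$ and $F$ as in Appendix C. Fix a small $\zeta>0$ and let $L=\lceil C\zeta^{-4}\rceil$ for a large constant $C$. Let $X_{-l}$ denote the entities outside $B_l$, and put $V=\sum_l\operatorname{Var}(F\mid X_{-l})$.

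Call patch $l$ *bad* for $X$ if $e_i(Y)>\zeta$ for some $i\in B_l$ and some $Y$ with $Y_{-l}=X_{-l}$. Each such $Y$ has conditional probability at least $p_0^{L^d}$ given $X_{-l}$. Therefore

$$\Pr[l\text{ is bad}]\le\zeta^{-1}p_0^{-L^d}\sum_{i\in B_l}\mathbb Ee_i.$$

The expected number of bad patches is $O_\zeta(\sqrt N)$. Each contributes at most $(\beta L^d)^2$ to $V$, so their expected contribution is $o(1)$.

For fixed $X$, consider the patch score $Y\mapsto\sum_{l\text{ not bad}}F(X_{-l},Y_{B_l})$. By item 3 of Proposition 1, all its terms satisfy the one-entity inequality with the same weights $\lambda(X)$, up to an error $O(\zeta\beta)$. So it is stable after division by $1+O(\zeta)$. Its variance given $Y_T=X_T$ is exactly the contribution to $V$ of the patches that are not bad. Lemma 3 thus gives

$$\mathbb E(\sqrt V-\sigma')_+\to0\qquad\text{for some }\sigma'=\sigma_N+O(\zeta).$$

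Let $\phi_0$ be the ramp falling from 1 to 0 on $[\zeta,2\zeta]$, and $\phi_1$ the ramp rising from 0 to 1 on $[1-\zeta,1]$. By (D3), each $\mathbb E[\phi_j(F)\mid X_T]$ has variance $O(\zeta^{-2}/L)=O(\zeta^2/C)$. By the inequalities of Chebyshev and Markov, for large $N$ there is a configuration $\omega$ on $T$ with

$$\Pr[F\le2\zeta\mid\omega]\ge1-a-2\zeta,\qquad\Pr[F\ge1-\zeta\mid\omega]\ge P(A^\circ)-\zeta,\qquad\mathbb E[(\sqrt V-\sigma')_+\mid\omega]=o(1).$$

Given $\omega$, the function $F$ depends on independent patches and has differences at most $\beta L^d\to0$ in them. So (2) yields

$$P(A^\circ)\le\Phi\Big(\Phi^{-1}(a+2\zeta)-\frac{1-3\zeta}{\sigma'}\Big)+\zeta+o(1).$$

Since $\zeta$ is arbitrary, the upper bound follows.

**Attainment.** Let $L\to\infty$ with $L^d=o(\sqrt N)$, and choose a stable $G$ with $\operatorname{sd}(G)=\sigma_N-o(1)$. By (D3), and by Efron–Stein given $X_T$,

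$$\operatorname{Var}G\le\mathbb E\sum_l\operatorname{Var}(G\mid X_{-l})+O(1/L).$$

So for some $X$, the stable patch score $Y\mapsto\sum_lG(X_{-l},Y_{B_l})$ has standard deviation at least $\sigma_N-o(1)$ given $Y_T=X_T$. The two claims of Lemma 3 yield a stable patch score $G'$ with $\operatorname{sd}(G'\mid X_T=\omega')=\sigma_N+o(1)$, uniformly in $\omega'$.

Given $X_T$, the terms of $G'$ are independent and have oscillation $o(1)$. By (D3), $\mathbb E[G'\mid X_T]$ has variance $o(1)$. The central limit theorem therefore shows that $(G'-\mathbb EG')/\sigma_N$ is asymptotically standard normal. Applying (1) as in Theorem 2 finishes the proof. ∎

## E Gaussian entities (Proof of Theorem 5)

We write $\|\cdot\|_0$ for the number of nonzero rows and $\|\cdot\|$ for the Euclidean or Frobenius norm. We first prove a version of Talagrand's inequality that leaves most rows untouched.

**Lemma 4.** *Let $\gamma$ be the standard Gaussian measure on $\mathbb R^{N\times D}$, let $\mathrm{KL}(\nu\|\gamma)\le K$, and let $q\in(0,1]$. There is a coupling of $X\sim\gamma$ and $X'\sim\nu$ with*

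$$\mathbb E\|X-X'\|_0\le qN+\sqrt{NK},\qquad\mathbb E\|X-X'\|^2\le8K/q.$$

*Proof.* First let $N=1$ and $f=d\nu/d\gamma$. Leave the common mass $(1-q)\min\{f,1\}\,\gamma$ in place. The remainders of $\gamma$ and $\nu$ have densities

$$w_1=q+(1-q)(1-f)_+,\qquad w_2=q\min\{f,1\}+(f-1)_+.$$

Both have the same mass $q'$, and $q'\le q+\sqrt K$ by Pinsker's inequality.

Let $\phi(x)=x\ln x-x+1$. The ratio $\phi(1+v)/v^2$ is decreasing on $[-1,\infty)$. This implies $\phi(w_j/q)\le\phi(f)/q^2$ pointwise for $j=1,2$. Hence

$$\int w_j\ln\frac{w_j}{q'}\,d\gamma\le q\int\phi(w_j/q)\,d\gamma\le K/q.$$

By Talagrand's inequality, each normalized remainder is within $W_2$-distance $\sqrt{2K/(qq')}$ of $\gamma$. Transporting one remainder to the other thus costs at most $8K/q$.

For general $N$, couple the rows one after another. At step $i$, apply the case $N=1$ to the conditional law of $x_i'$ given the earlier rows. If $K_i$ is its divergence from the standard Gaussian, the chain rule gives $\sum_i\mathbb EK_i\le K$. Both bounds follow, the first by Cauchy–Schwarz. ∎

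*Proof of Theorem 5.* An admissible attack changes the standard normal score $N^{-1/2}\sum_ix_{i1}$ by at most $\epsilon\sqrt{r/N}$. Thresholding this score gives the lower bound.

For the upper bound, fix a small $\zeta>0$ and put $t=(1-4\zeta)^{3/2}\kappa$. Let $\gamma_y$ be the Gaussian with mean $y$ and covariance $h^2\mathrm{Id}$, for a constant $h\in(0,1)$ chosen in Step 1.

**Step 1: Conditioning costs little.** Suppose $\gamma_y(S)\ge\zeta$. Apply Lemma 4, rescaled by $h$, with $K=\ln(1/\zeta)$ and $q=\zeta r/(100N)$. For large $N$ it couples $\gamma_y$ and $\gamma_y(\cdot\mid S)$ with a difference $\delta$ satisfying

$$\mathbb E\|\delta\|_0\le\frac{\zeta r}{50},\qquad\mathbb E\|\delta\|^2\le\frac{800h^2KN}{\zeta r}.$$

Since $N/r\sim\epsilon^2/\kappa^2$, we can fix $h$ so that the second bound is at most $\zeta^2\epsilon^2/50$. Then $\|\delta\|_0\le\zeta r$ and $\|\delta\|\le\zeta\epsilon$ with probability at least $0.9$.

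**Step 2: A short shift can be made sparse.** Let $w=y'-y$ with $\|w\|\le t$. Put

$$\theta=\frac{t\sqrt N}{\zeta r}\to0,\qquad\pi_i=\min\Big\{1,\max\Big\{\frac{(1-4\zeta)r}N,\frac{\|w_i\|}\theta\Big\}\Big\}.$$

Independently for each row, let $\delta_i=w_i/\pi_i$ with probability $\pi_i$, and $\delta_i=0$ otherwise. Since $\sum_i\|w_i\|\le t\sqrt N$,

$$\mathbb E\|\delta\|_0\le(1-3\zeta)r,\qquad\mathbb E\|\delta\|^2\le\frac{t^2N}{(1-4\zeta)r}\sim(1-4\zeta)^2\epsilon^2.$$

Rows with $\pi_i<1$ have $\|\delta_i\|\le\theta$. So $\operatorname{Var}\|\delta\|_0\le r$ and $\operatorname{Var}\|\delta\|^2\le\theta^2\mathbb E\|\delta\|^2=o(\epsilon^4)$. With probability $1-o(1)$ we therefore have $\|\delta\|_0\le(1-2\zeta)r$ and $\|\delta\|\le(1-2\zeta)\epsilon$.

The vectors $v_i=\delta_i-w_i$ are centered, with $\|v_i\|\le\theta$ and $\mathbb E\|v_i\|^2\le\theta\|w_i\|$. Let $v_i'$ be independent copies, and let $X\sim\gamma_y$ be independent of $\delta$. Once $\theta\le h$, the $\chi^2$-divergence of the law of $X+\delta$ from $\gamma_{y'}$ satisfies

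$$1+\chi^2=\prod_i\mathbb E\,e^{\langle v_i,v_i'\rangle/h^2}\le\prod_i\Big(1+\frac{\theta^2\|w_i\|^2}{h^4}\Big)\le e^{\theta^2t^2/h^4}\to1.$$

So $X+\delta$ can be coupled to equal a sample of $\gamma_{y'}$ with probability $1-o(1)$, uniformly in $w$.

**Step 3: Gaussian isoperimetry.** Let $P(A)\le a$ and define

$$S=\{y:\gamma_y(A^\circ)\ge\zeta\},\qquad S'=\{y:\gamma_y(A^c)\ge\zeta\}.$$

Suppose $y\in S$ and $y'\in S'$ satisfy $\|y-y'\|\le t$. Glue the couplings of Steps 1 and 2 along the chain $\gamma_y(\cdot\mid A^\circ)$, $\gamma_y$, $\gamma_{y'}$, $\gamma_{y'}(\cdot\mid A^c)$. For large $N$ we obtain, with positive probability, a point of $A^\circ$ and a point of $A^c$ that differ in at most $r$ rows and by at most $\epsilon$ in norm. This contradicts the definition of $A^\circ$. Hence $S$ and $S'$ are at distance at least $t$.

If $Y\sim\mathcal N(0,(1-h^2)\mathrm{Id})$, then $P=\mathbb E\gamma_Y$. So $\Pr[Y\in S]\ge P(A^\circ)-\zeta$ and $\Pr[Y\in S']\ge1-a-\zeta$. Gaussian isoperimetry, which holds a fortiori for variance below 1, gives

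$$P(A^\circ)\le\Phi\big(\Phi^{-1}(a+\zeta)-t\big)+\zeta.$$

Letting $\zeta\to0$ completes the proof. ∎
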